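\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\def\ee{\mathsf{e}}
\def\S{\mathcal{S}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}

\begin{document}

\title{Stable Off-Grid Range Ambiguity Resolution from Phase Coded Pulses:
The Critical Density of Separated Dopplers Is One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random phase coding of $P$ radar pulses is known to resolve the range ambiguity of about $P/2$ targets per reduced range bin, provided that the targets lie on a grid and there is no noise.
We ask how many targets can be resolved when the Dopplers are off the grid and the noise amplification must stay bounded as $P$ grows.
Fix the number $Q\geq2$ of ambiguity orders, and consider scenes with at most $k$ targets in any $M$ Doppler bins, whose Dopplers are separated by a fixed, arbitrarily small fraction of a bin.
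We prove that the critical density $k/M$ is $1/3$.
Below it, a deterministic exponential chirp code recovers every such scene with noise amplification bounded independently of $P$.
For bounded amplitudes, any fixed accuracy per bin is reached, up to the noise term, in $O(P\log P)$ operations.
Above $1/3$, every sufficiently long phase code fails even without noise.
For $Q=2$ the separation assumption is not needed.
In contrast, uniformly random phase codes amplify noise by a power of $P$ in the worst case, at every positive density.
Finally, if only the total number of targets is limited, then every phase code has unbounded worst-case noise amplification at $P/(\ln P)^{0.44}$ targets, even on the grid.
\end{abstract}

\section{Introduction}

A pulse Doppler radar with pulse repetition interval (PRI) $T_r$ measures delay modulo $T_r$ and Doppler modulo $1/T_r$.
Changing $T_r$ only trades one ambiguity for the other.
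Pulse phase coding offers a way out, since an echo that arrives $q$ intervals late carries a copy of the code shifted by $q$ positions.
Weather radars have long used this idea to separate overlaid echoes \cite{SZ}.

Liu, Cohen, Huang, Liu and Eldar \cite{Liu} analyzed this approach for point targets.
With $P$ randomly coded pulses and $Q$ ambiguity orders, they showed that fewer than $(P-Q+2)/2$ targets per reduced range bin are almost surely determined by Nyquist samples.
Their theorem concerns noiseless, on-grid targets and relies on $\ell_0$ minimization.
Noise and off-grid targets are examined there by simulation.
This leaves open whether a number of targets proportional to $P$ can be resolved \emph{stably}, what the best proportion is, and whether a random code attains it.

Guarantees for related random designs lose logarithmic factors.
On the grid, cyclic time-frequency shifts of a random code have the restricted isometry property for order $P/\log^4P$ targets \cite{KMR}.
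Off the grid, a fixed well-separated scene with random signs can be recovered from a random probe, with a number of targets that is linear up to logarithmic factors \cite{HMS}.
The work closest to our model is that of Li and Chi \cite{LiChi}, whose mixture of two line spectra is essentially the case $Q=2$ with a random code.
When each spectrum is separated by about four bins, they recover order $P/\log^2P$ lines with random signs, and order $\sqrt{P/\log P}$ lines with arbitrary signs.
Their noise bound grows with the number of lines.

A second line of work limits the local density of the targets instead of their total number.
Donoho \cite{Donoho} used such conditions for super-resolution on a lattice.
Vla\v{c}i\'c, Aubel and B\"olcskei \cite{VAB} proved that $1/2$ is the critical planar density for identifying uniformly separated off-grid delay-Doppler shifts.
Their sufficiency theorem uses a Gaussian probe whose response is observed on the whole time axis.
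It does not cover a finite train of pulses with constant modulus.

In this paper, we find the critical density for phase coded pulse trains.
We consider scenes with at most $k$ targets in any window of $M$ Doppler bins, and make three contributions.

First, fix $Q$, $k$ and $M$ with $k/M<1/3$, and suppose that the Dopplers are separated by some fixed positive gap.
We give a deterministic code whose worst-case noise amplification is bounded independently of $P$.
The amplitudes are arbitrary, and the threshold depends neither on $Q$ nor on the gap.
Without a gap, the same conclusion holds for $k/M<1/(Q+1)$, which is again $1/3$ for $Q=2$.
For bounded amplitudes and fixed accuracy, recovery takes $O(P\log P)$ operations.

Second, we show that no phase code identifies all such scenes when $k/M>1/3$ and $P$ is large.
We also show that the random code of \cite{Liu} has worst-case amplification at least $P^{1/M}/3$ with high probability, for every fixed $M\geq2$.

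Third, we show that the local condition cannot be replaced by a bound on the total number of targets.
Under such a bound alone, \emph{every} phase code has unbounded worst-case amplification at $P/(\ln P)^{0.44}$ targets.
Hence no choice of code turns the linear bound of \cite{Liu} into a uniformly stable one.

Section~\ref{sec:model} formulates the problem and defines the code.
Section~\ref{sec:method} describes the recovery algorithm, and Section~\ref{sec:cond} states the recovery conditions.
Section~\ref{sec:concl} discusses limitations.
The longer proofs are in the appendices.

\emph{Notation:}
We write $j=\sqrt{-1}$ and $\ee(x)=e^{j2\pi x}$.
The distance from $\omega$ to $P\mathbb{Z}$ is $|\omega|_P$.
A sequence indexed by $b$ is also regarded as a function of $t=b/P$.
For an interval $J$, we put
\[
\|F\|_J^2=\frac1P\sum_{b/P\in J}|F(b/P)|^2,\qquad \|F\|=\|F\|_{[0,1)} .
\]
Multiplicities are added in unions of multisets.
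The letters $c$ and $C$ denote positive constants that may change from line to line.
They never depend on $P$ or on the scene.

\section{Problem Formulation}\label{sec:model}

\subsection{Signal model}

A \emph{phase code} is a sequence $z[p]=e^{j\phi[p]}$, $p=0,\ldots,P-1$, with $z[p]=0$ for $p<0$.
Target $l$ has Doppler $\nu_l$ and delay $\tau_l+q_lT_r$, where $\tau_l\in[0,T_r)$ is its reduced delay and $q_l\in\{0,\ldots,Q-1\}$ is its ambiguity order.
Throughout, $Q\geq2$.
In the model of \cite{Liu}, the $m$-th normalized Fourier coefficient of the $b$-th PRI is, up to noise,
\begin{equation}\label{eq:full}
\tilde Y_b[m]=\sum_l\tilde\alpha_l\,\ee(-\nu_lbT_r)\,\ee(-m\tau_l/T_r)\,z[b-q_l].
\end{equation}
We measure Doppler in bins by setting $\omega_l=-PT_r\nu_l\in\mathbb{R}/P\mathbb{Z}$.
It need not be an integer.

A \emph{scene} $X$ is a finite set of targets $(\alpha_l,\omega_l,q_l)$ with $\alpha_l\neq0$ and distinct pairs $(\omega_l,q_l)$.
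We observe $y=y_X+u$, where $u$ is noise and
\begin{equation}\label{eq:model}
y_X[b]=\sum_{q=0}^{Q-1}z[b-q]f^X_q[b],\qquad
f^X_q[b]=\sum_{l:\,q_l=q}\alpha_l\,\ee(\omega_lb/P),
\end{equation}
for $b=0,\ldots,P-1$.
For each fixed $m$, \eqref{eq:full} has this form.
In the Nyquist regime with on-grid reduced delays, inverting the fast-time Fourier transform gives one instance of \eqref{eq:model} for each reduced range bin.

\subsection{Target density and noise amplification}

Let $1\leq M\leq P$, let $k$ be a positive integer, and let $g\in[0,1]$.
The class $\S(M,k,g)$ consists of the scenes in which
\begin{enumerate}
\item every half-open arc of length $M$ in $\mathbb{R}/P\mathbb{Z}$ contains the Dopplers of at most $k$ targets;
\item $|\omega_l-\omega_{l'}|_P\geq g$ for all $l\neq l'$.
\end{enumerate}
Both conditions count targets of all ambiguity orders together, and the second is void for $g=0$.
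Such a scene has at most $kP/M$ targets.
For $k\leq M$, the class contains scenes with $\lfloor kP/M\rfloor$ targets.

We compare scenes through
\[
d(X,X')=\Big(\sum_{q=0}^{Q-1}\|f_q^X-f_q^{X'}\|^2\Big)^{1/2}.
\]
This is the distance seen by an ideal radar that receives each ambiguity order on a separate channel.
On the grid, it is the Euclidean distance between the amplitude vectors.
If $2k\leq M$, each $f_q^X-f_q^{X'}$ has at most $P$ frequencies, so $d(X,X')=0$ implies $X=X'$ by the Vandermonde determinant.

The \emph{noise amplification} of a code on $\S(M,k,g)$ is
\[
\A(z)=\sup\frac{d(X,X')}{\|y_X-y_{X'}\|}\in(0,\infty],
\]
where the supremum is over pairs in the class with $d(X,X')>0$.
Any scene in the class that fits the data at least as well as the true scene has error at most $2\A(z)\|u\|$.
Conversely, the midpoint of $y_X$ and $y_{X'}$ is a noisy observation of both scenes.
Therefore no estimator can guarantee an error of $C\|u\|$ with $C<\A(z)$.

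\subsection{Exponential chirp code}

For $\beta,\varepsilon\in(0,1]$, we use the phases
\begin{equation}\label{eq:code}
\phi[p]=-\varepsilon\sum_{b=1}^{p}e^{\beta b/P},\qquad p=0,\ldots,P-1 .
\end{equation}
Let $R(t)=\exp(j\varepsilon e^{\beta t})$.
For $q\leq b\leq P-1$ and fixed $Q$,
\begin{equation}\label{eq:ratio}
\frac{z[b-q]}{z[b]}=\prod_{i=0}^{q-1}R\Big(\frac{b-i}{P}\Big)=R(b/P)^q+O(1/P).
\end{equation}
After division by $z[b]$, the echo is therefore close to
\[
F_X=\sum_{q=0}^{Q-1}R^qf_q^X .
\]
A random code spreads an echo of nonzero order over the entire Doppler axis.
The code \eqref{eq:code} leaves each spectral line in place and marks its ambiguity order by a slight change of its shape.

\section{Delay-Doppler Recovery Method}\label{sec:method}

Since the lines stay localized, least squares fitting becomes a problem with short-range interactions along the Doppler axis.
Assume that $|\alpha_l|\leq1$.
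Choose $M'$ slightly smaller than $M$, and large integers $n$ and $W$.
Let $I\subset(0,1)$ be a closed interval, to be specified in Appendix~\ref{app:A}.
Let $\chi$ be a smooth taper with compact support in $(0,1)$, such that $0\leq\chi\leq1$ and $\chi=1$ on $I$.

The candidates are the lists of targets with Dopplers in $\frac1n\mathbb{Z}$ and amplitudes in $\frac1n(\mathbb{Z}+j\mathbb{Z})$ of modulus at most one, which satisfy the two conditions of $\S(M',k,g/2)$.
For $g=0$, a list may repeat a pair $(\omega,q)$, in which case the amplitudes are added.
With $Y[b]=y[b]/z[b]$, the cost of a candidate is
\begin{equation}\label{eq:cost}
\Phi(X)=\|\chi(Y-F_X)\|^2
=\|\chi Y\|^2-2\,\mathrm{Re}\sum_l\bar\alpha_l\,c_{q_l}(\omega_l)
+\sum_{l,l'}\alpha_l\bar\alpha_{l'}K_{q_l-q_{l'}}(\omega_l-\omega_{l'}),
\end{equation}
where
\[
c_q(\omega)=\frac1P\sum_b(\chi^2YR^{-q})(b/P)\,\ee(-\omega b/P),\qquad
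K_q(\omega)=\frac1P\sum_b(\chi^2R^{q})(b/P)\,\ee(\omega b/P).
\]
The algorithm has three steps.
\begin{enumerate}
\item Compute $c_q$ and $K_q$ on the Doppler grid by fast Fourier transforms of length $nP$.
\item Delete from \eqref{eq:cost} the pairs with $|\omega_l-\omega_{l'}|_P>W$.
\item Minimize the remaining cost over all candidates by dynamic programming along the Doppler bins.
\end{enumerate}
Each bin has a bounded number of possible contents.
The truncated cost and the constraints couple only a bounded number of consecutive bins.
After enumerating the contents of one initial block to cut the cycle, Step 3 is thus a shortest path problem with $O(P)$ edges.
For fixed parameters, the total cost is $O(P\log P)$ arithmetic operations.

\section{Delay-Doppler Recovery Conditions}\label{sec:cond}

\subsection{Stable recovery below the critical density}

Our main result is the following.

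\begin{mytheorem}\label{thm:main}
Fix $Q$, $M$, $k$ and $g$.
Assume that either
\[
g>0\ \text{ and }\ \frac kM<\frac13,\qquad\text{or}\qquad g=0\ \text{ and }\ \frac kM<\frac1{Q+1}.
\]
Then there are $\beta,\varepsilon\in(0,1]$, $C$ and $P_0$, depending only on $(Q,M,k,g)$, such that for all $P\geq P_0$ the code \eqref{eq:code} satisfies
\[
d(X,X')\leq C\,\|y_X-y_{X'}\|\qquad\text{for all }X,X'\in\S(M,k,g).
\]
It suffices to take $\beta$ small enough, and then $\varepsilon$ small enough depending on $\beta$.
\end{mytheorem}

\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The number three arises as follows.
The difference of two scenes has up to $2k$ lines per window.
When two lines with different ambiguity orders nearly cancel, the weak modulation $R$ contributes one further exponential.
The difference is then close to a sum of at most $3k$ exponentials per window, and such sums are stably determined at any density below one exponential per bin.

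For separated Dopplers, the estimate also controls the target parameters.

\begin{mycorollary}\label{cor:par}
Let $g>0$ and $k/M<1/3$, and take the code and $P$ as in Theorem~\ref{thm:main}.
Let $X,\hat X\in\S(M,k,g)$, $y=y_X+u$ and $\|y-y_{\hat X}\|\leq\|u\|$.
Then there is a partial matching between the targets of $X$ and $\hat X$, which pairs only targets of equal ambiguity order, such that
\[
\sum_{\mathrm{pairs}}\Big(|\alpha-\hat\alpha|^2+|\alpha|^2|\omega-\hat\omega|_P^2\Big)
+\sum_{\mathrm{unmatched}}|\alpha|^2\leq C\|u\|^2 .
\]
The last sum runs over the unmatched targets of both scenes.
\end{mycorollary}

The proof is at the end of Appendix~\ref{app:A}.
For white noise of variance $\sigma^2$, the right side has mean $C\sigma^2$.
When the number of targets is proportional to $P$, the mean squared error per target is therefore $O(\sigma^2/P)$.
This is the order obtained by coherent integration for a single unambiguous target.

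We note two consequences for the full model \eqref{eq:full}.
In the Nyquist regime with $N$ on-grid reduced delays, Theorem~\ref{thm:main} applies bin by bin and covers scenes with up to $N\lfloor kP/M\rfloor$ targets.
In the sub-Nyquist regime, suppose that all the targets together belong to $\S(M,k,g)$, with $g>0$ and $k/M<1/3$.
Then two consecutive Fourier coefficients per PRI determine all their parameters in the noiseless case, including off-grid reduced delays.
Indeed, each coefficient yields $q_l$, $\nu_l$ and $\tilde\alpha_l\ee(-m\tau_l/T_r)$, and the ratio of the two amplitudes yields $\tau_l$.

\begin{mytheorem}\label{thm:alg}
Let $(Q,M,k,g)$ satisfy the assumption of Theorem~\ref{thm:main}, choose $M'<M$ that still satisfies it, and use the code for $\S(M',k,g/2)$.
For every $\delta>0$ there are $n$ and $W$ such that the following holds for all sufficiently large $P$.
For every $X\in\S(M,k,g)$ with $|\alpha_l|\leq1$ and every $u$, the algorithm of Section~\ref{sec:method} returns a scene $\hat X$ with
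\[
d(\hat X,X)\leq C\|u\|+\delta\sqrt P ,
\]
where $C$ does not depend on $\delta$.
\end{mytheorem}

\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

The term $\delta\sqrt P$ corresponds to a root mean square error of $\delta$ per Doppler bin.

\subsection{Optimality of the density and instability of random codes}

Let $\rho[b]=z[b-1]/z[b]$ for $1\leq b\leq P-1$.
The next theorem uses Dirac combs, the classical extremal signals for uncertainty principles \cite{DS}.

\begin{mytheorem}\label{thm:conv}
Fix $Q$, $M$, $k$ and $g$.
\begin{enumerate}
\item If $k/M>1/3$, then for all sufficiently large $P$ and every phase code, two distinct scenes in $\S(M,k,g)$ have the same echo, and $\A(z)=\infty$.
\item If $M\geq2$ and the phases $\phi[p]$ are independent and uniform on $[0,2\pi)$, then $\A(z)\geq P^{1/M}/3$ with probability tending to one as $P\to\infty$.
\end{enumerate}
\end{mytheorem}

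\begin{proof}
For integers $1\leq b_0<T$, let $\mathcal{B}=\{0\leq b<P:\ b\equiv b_0 \bmod T\}$.
Its indicator is
\[
1_{\mathcal{B}}[b]=\frac1T\sum_{i=0}^{T-1}\ee\big(i(b-b_0)/T\big),
\]
which consists of $T$ lines with spacing $P/T$.
Let $X$ have only targets of order $0$, with $f_0^X[b]=\alpha\,\ee(\omega b/P)1_{\mathcal{B}}[b]$ and $|\alpha|=1$.
Let $X'$ have only targets of order $1$, with $f_1^{X'}=1_{\mathcal{B}}$.
Then $d(X,X')=\sqrt2\,\|1_{\mathcal{B}}\|$, the two echoes vanish outside $\mathcal{B}$, and
\begin{equation}\label{eq:comb}
|y_X[b]-y_{X'}[b]|=|\alpha\,\ee(\omega b/P)-\rho[b]|,\qquad b\in\mathcal{B}.
\end{equation}
Since $|\rho[b]|=1$, we can choose $\alpha$ and a real $\omega$ so that \eqref{eq:comb} vanishes at the first two points of $\mathcal{B}$.

For the first claim, take $T=\lceil(P+1)/3\rceil$ and $b_0=T-1$.
Then $\mathcal{B}$ has at most two points, so $y_X=y_{X'}$.
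The spacing $P/T$ tends to $3$.
For large $P$ we thus have $kP/T\geq M$ and $P/T\geq g$, so both scenes lie in the class.

For the second claim, take $T=\lfloor P/M\rfloor$.
Both scenes then lie in $\S(M,1,g)\subset\S(M,k,g)$.
For large $P$, each $\mathcal{B}$ has between $2$ and $M+1$ points.
The variables $\rho[b]$ are independent and uniform on the unit circle.
Hence, with probability at least $P^{-(M-1)/M}$, the quantity \eqref{eq:comb} is at most $\pi P^{-1/M}$ at all the remaining points.
These events are independent for $b_0=1,\ldots,T-1$.
The probability that none occurs is at most $\exp(-(T-1)P^{-1+1/M})$, which tends to zero.
If one occurs, then $\A(z)\geq\sqrt2P^{1/M}/\pi$.
\end{proof}

For $k=1$, Theorems~\ref{thm:main} and \ref{thm:conv} give a simple rule, valid for fixed $Q$ and large $P$.
Any fixed minimum Doppler separation above three bins permits stable resolution of range ambiguity.
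No fixed separation below three bins guarantees even uniqueness.

\subsection{Necessity of a local condition}

The window length $M$ is fixed in Theorem~\ref{thm:main}.
The last theorem shows that no code remains stable at positive density if $M$ grows.
Let
\[
\kappa=\log_2(e/2)=0.4426\ldots
\]

\begin{mytheorem}\label{thm:cube}
For every $0<a<\kappa$ there are $c>0$ and $M_0$ with the following property.
If $M_0\leq M\leq P$ and $k\geq M/(\ln M)^a$, then for all $Q\geq2$ and $g\in[0,1]$, every phase code satisfies
\[
\A(z)\geq(\ln M)^c .
\]
The bound already holds for scenes with integer Dopplers.
\end{mytheorem}

\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

For $M=P$, the only restriction on these scenes is that they have at most $k$ targets.
Consider the $P\times PQ$ slow-time matrix of \cite{Liu}, divided by $\sqrt P$.
For every phase code and large $P$, it has a set of at most $2\lceil P/(\ln P)^a\rceil$ columns whose smallest singular value is at most $(\ln P)^{-c}$.
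This holds although its spark is almost surely $P-Q+2$ for random codes.

\section{Conclusion}\label{sec:concl}

For uniformly separated Dopplers and any fixed number of ambiguity orders, phase coding resolves range ambiguity with bounded noise amplification below the local density $1/3$, and cannot resolve it above this density.
An exponential chirp works at every density below the threshold.
Uniformly random codes are unstable in the worst case at every positive density, and so are all phase codes when the density is only limited globally.

The results have three limitations.
First, $\beta$, $\varepsilon$, $C$ and $P_0$ come from compactness arguments.
The constants, including the one in the running time, may be large, and we make no claim about performance for short pulse trains.
Second, for $Q\geq3$ and no Doppler gap, we only show that the critical density lies between $1/(Q+1)$ and $1/3$.
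Third, the lower bounds concern worst-case scenes and noise, so they do not contradict the good average performance of random codes reported in \cite{Liu}.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

We divide the lines of the two scenes into small clusters.
Lemma~\ref{lem:beurling} gives a lower bound for sums of clustered exponentials of density below one.
Lemma~\ref{lem:cluster} shows that the coded echo of a cluster is close, \emph{relative to its own norm}, to a short sum of uncoded exponentials.
The error can therefore be absorbed, however strongly the lines in the cluster cancel.

\subsection{Preliminaries}

We use the large sieve inequality in its two-sided form, which follows from the Hilbert inequality of Montgomery and Vaughan \cite{MV}.
If the points $x_i$ are $\delta$-separated modulo one and $b$ runs over $n$ consecutive integers, then
\begin{equation}\label{eq:sieve}
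(n-\delta^{-1})\sum_i|c_i|^2\leq\sum_b\Big|\sum_ic_i\ee(x_ib)\Big|^2\leq(n+\delta^{-1})\sum_i|c_i|^2 .
\end{equation}

For an entire function $G(t)=\sum_mg_mt^m$, let $\|G\|_*^2=\sum_m4^m|g_m|^2$.
This is the mean of $|G|^2$ on the circle $|t|=2$.
If the points $\xi_i\in\mathbb{R}/P\mathbb{Z}$ are $\gamma$-separated, then
\begin{equation}\label{eq:upper}
\Big\|\sum_i\ee(\xi_it)G_i(t)\Big\|\leq C_\gamma\Big(\sum_i\|G_i\|_*^2\Big)^{1/2}.
\end{equation}
Indeed, expanding each $G_i$ and using $|t^m|\leq1$ and \eqref{eq:sieve}, we bound the left side by
$\sqrt{1+1/\gamma}\,\sum_m(\sum_i|g_{i,m}|^2)^{1/2}$.
The Cauchy--Schwarz inequality then gives \eqref{eq:upper}.

For a finite multiset $\Lambda\subset\mathbb{C}$, let $\E(\Lambda)$ be the solution space of
\[
\prod_{\lambda\in\Lambda}\Big(\frac{d}{dt}-j2\pi\lambda\Big)G=0 .
\]
It is spanned by the functions $t^a\ee(\lambda t)$, with $a$ less than the multiplicity of $\lambda$.
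The following facts hold uniformly over multisets of bounded size in a fixed closed disc.

\begin{enumerate}
\item[(F1)] For $G\in\E(\Lambda)$, the norm $\|G\|_*$ is equivalent to the norm of the initial data $(G(0),\ldots,G^{(|\Lambda|-1)}(0))$.
If $\Lambda'$ is obtained by moving each point of $\Lambda$ by at most $\delta$, then the distance from $G$ to $\E(\Lambda')$ is $o(1)\|G\|_*$ as $\delta\to0$.
\item[(F2)] If boundedly many multisets $\Lambda_i$ have mutual distances at least a fixed positive number, and $G_i\in\E(\Lambda_i)$, then $\sum_i\|G_i\|_*\leq C\|\sum_iG_i\|_*$.
\item[(F3)] For a fixed interval $J\subset[0,1]$ of positive length and all large $P$, every $G\in\E(\Lambda)$ satisfies $\|G\|_*\leq C\|G\|_J$.
\end{enumerate}

To verify these, write $G(t)$ as the first coordinate of $\exp(tC_\Lambda)v$, where $C_\Lambda$ is the companion matrix and $v$ is the initial data.
Thus $G$ depends continuously on $(\Lambda,v)$, uniformly on compact sets of $t$, and is nonzero for $v\neq0$.
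Compactness gives (F1).
It also gives (F2), since the spaces of disjoint multisets are linearly independent.
A nonzero entire function cannot vanish on $J$, so compactness gives (F3) with the $L^2(J)$ norm in place of $\|\cdot\|_J$.
Finally, functions with $\|G\|_*=1$ are uniformly bounded and uniformly Lipschitz on $[0,1]$.
Their Riemann sums converge uniformly, and (F3) follows.

\subsection{Clustered exponentials}

The next lemma is a sampled version of the Ingham--Beurling theorem with clusters \cite{Ullrich,BKL}.
The idea of convolving annihilating filters goes back to Kahane \cite{Kahane}.
We give a proof because we need uniformity in $P$ and in the frequencies.

\begin{mylemma}\label{lem:beurling}
Fix a closed interval $I\subset(0,1)$ and numbers $0<D<|I|$, $B\geq1$ and $\gamma>0$.
Let $\xi_i\in\mathbb{R}/P\mathbb{Z}$, and let $\Lambda_i\subset[0,1]$ be multisets containing $0$.
Suppose that the multisets $\xi_i+\Lambda_i$ have mutual distances at least $\gamma$, and that their union has at most $D\ell+B$ points in every closed arc of length $\ell$.
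Then, for $P\geq P_0$ and all $G_i\in\E(\Lambda_i)$,
\[
\Big\|\sum_i\ee(\xi_it)G_i(t)\Big\|_I\geq c_0\Big(\sum_i\|G_i\|_*^2\Big)^{1/2},
\]
where $c_0>0$ and $P_0$ depend only on $I,D,B,\gamma$.
\end{mylemma}

\begin{proof}
Let $F=\sum_i\ee(\xi_it)G_i$.
Its samples do not depend on the real representatives chosen for the $\xi_i$.
Choose $D<D_1<D_2<|I|$, and an integer $s\geq6$ so large that
\[
\frac{s+1-B}{D}\geq\frac{s}{D_1},\qquad D_3:=\frac{s+1}{s}D_2<|I| .
\]
Put $n=\lfloor D_2P/s\rfloor$.
For a finite sequence $w$, write $\hat w(\lambda)=\sum_bw_b\ee(\lambda b/P)$.
Let $w^0_b=1/n$ for $0\leq b<n$.
Then
\begin{equation}\label{eq:box}
|\hat w^0(\lambda)|\leq\frac{C}{1+|\lambda|_P}\quad(\lambda\in\mathbb{R}),\qquad
\mathrm{Re}\,\hat w^0(\lambda)\geq\frac12\quad(0\leq\lambda\leq1).
\end{equation}
The second bound holds because all the phases involved lie in $[0,\pi/3]$.

\emph{Step 1: a filter that removes distant clusters.}
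Fix $i$, and demodulate so that $\xi_i=0$.
For a large constant $T$, call cluster $i'$ distant if $|\xi_{i'}|_P>T$.
The frequencies of distant clusters have representatives in $(T,P-T+1)$.
List them in increasing order with multiplicity, and distribute them cyclically into $s$ classes.
The closed arc between two consecutive members of a class contains at least $s+1$ frequencies, so its length is at least $s/D_1$.
If $2T-1\geq s/D_1$, the same lower bound holds for the gap across zero.
Hence each class $\Omega$ is $(s/D_1)$-separated modulo $P$.

For a nonempty class, let $V=(\ee(\lambda b/P))_{\lambda\in\Omega,\,0\leq b<n}$.
By \eqref{eq:sieve}, the smallest eigenvalue of $VV^{\mathrm H}$ is at least $n-D_1P/s\geq cP$.
By \eqref{eq:box}, $\|Vw^0\|_2^2\leq C/T$.
The minimum norm solution of $Vv=Vw^0$ therefore satisfies
\[
\|v\|_1\leq\sqrt n\,\|v\|_2\leq C/\sqrt T,
\]
with $C$ independent of $T$.
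Fix $T$ so that this is at most $1/4$.
Then $w^\Omega=w^0-v$ has $\|w^\Omega\|_1\leq2$, its transform vanishes on $\Omega$, and its transform has modulus at least $1/4$ on $[0,1]$.
For an empty class, put $w^\Omega=w^0$.

Let $h_i$ be the convolution of the $s$ filters $w^\Omega$ and one more copy of $w^0$.
It is supported in $[0,D_3P]$ and has $\|h_i\|_1\leq2^s$.
Its transform vanishes at every distant frequency, to at least the multiplicity of that frequency.
Moreover,
\begin{equation}\label{eq:filter}
|\hat h_i(\lambda)|\geq4^{-s-1}\quad(0\leq\lambda\leq1),\qquad
|\hat h_i(\lambda)|\leq\frac{C}{1+|\lambda|_P}\quad(\lambda\in\mathbb{R}).
\end{equation}

\emph{Step 2: recovery of one cluster.}
Put $(L_iF)(t)=\sum_bh_{i,b}F(t+b/P)$.
This operator preserves each space $\E(\Lambda)$ and annihilates the distant clusters.
On $\E(\Lambda_i)$ it has bounded norm, since translations by at most one are uniformly bounded there.
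Its eigenvalues on this space are $\hat h_i(\lambda)$, $\lambda\in\Lambda_i$.
As the dimension is bounded, \eqref{eq:filter} shows that its inverse on $\E(\Lambda_i)$ is uniformly bounded.

Write $I=[t_0,t_1]$ and $J=[t_0,t_1-D_3]$.
The remaining clusters have boundedly many frequencies, with representatives in $[-T,T+1]$, and are $\gamma$-separated from each other.
By (F2) and (F3),
\begin{equation}\label{eq:one}
\|G_i\|_*\leq C\|L_iG_i\|_*\leq C\|L_iF\|_J .
\end{equation}

\emph{Step 3: summation over the clusters.}
The right side of \eqref{eq:one} uses only the samples of $F$ in $I$, so we may set all other samples to zero.
After undoing the demodulation, the $i$-th filter has frequency response $\hat h_i(\lambda-\xi_i)$.
Parseval's identity on $\mathbb{Z}$ gives
\[
\sum_i\|G_i\|_*^2\leq C\Big(\sup_\lambda\sum_i|\hat h_i(\lambda-\xi_i)|^2\Big)\|F\|_I^2 .
\]
The supremum is bounded by \eqref{eq:filter}, because the $\xi_i$ are $\gamma$-separated.
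\end{proof}

\subsection{The coded echo of one cluster}

\begin{mylemma}\label{lem:cluster}
Fix $Q$, $k$ and $\eta\in(0,1)$.
For every sufficiently small $\beta>0$, and then every sufficiently small $\varepsilon>0$, there is $C$ with the following property.
Let $\Omega_0,\ldots,\Omega_{Q-1}\subset[0,1]$ be multisets of total size $n\leq2k$, of which $r\geq1$ are nonempty.
Then there is a multiset $\Lambda$, with the same underlying set as $\bigcup_q\Omega_q$ and with
\[
|\Lambda|\leq\frac{r+1}{2}\,n,
\]
such that for all $G_q\in\E(\Omega_q)$, the function $G=\sum_qR^qG_q$ satisfies
\[
\min_{\tilde G\in\E(\Lambda)}\|G-\tilde G\|_*\leq\eta\|G\|_*,\qquad
\sum_q\|G_q\|_*\leq C\|G\|_* .
\]
\end{mylemma}

\begin{proof}
List the occupied orders as $q_0,\ldots,q_{r-1}$, so that the sizes $n_i=|\Omega_{q_i}|$ are nonincreasing.
Define
\[
\Gamma_m=\bigcup_{i\geq m}\Omega_{q_i},\qquad \Lambda=\bigcup_{m=0}^{r-1}\Gamma_m .
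\]
By Chebyshev's sum inequality, $|\Lambda|=\sum_i(i+1)n_i\leq(r+1)n/2$.

Put $v(t)=j\varepsilon e^{\beta t}$, so that $R^q=e^{qv}$.
Newton interpolation in the variable $q$ gives
\[
e^{q_iv}=\sum_{m=0}^{r-1}\Delta_m(v)\,\pi_m(q_i),\qquad \pi_m(q)=\prod_{l<m}(q-q_l),
\]
where $\Delta_m(v)$ is the divided difference of $q\mapsto e^{qv}$ at $q_0,\ldots,q_m$.
The power series of the exponential shows that
\begin{equation}\label{eq:dd}
\Delta_m(v(t))=\frac{v(t)^m}{m!}\,\big(1+O(\varepsilon)\big),\qquad |t|\leq2 .
\end{equation}
Since $\pi_m(q_i)=0$ for $i<m$, we obtain
\begin{equation}\label{eq:tri}
G=\sum_{m=0}^{r-1}\Delta_m(v)H_m,\qquad H_m=\sum_{i\geq m}\pi_m(q_i)G_{q_i}\in\E(\Gamma_m).
\end{equation}

Let $U_m=v^mH_m/m!$ and $U=\sum_mU_m$.
Multiplication by $e^{m\beta t}$ shifts frequencies off the real axis, so
\[
U_m\in\E\Big(\Gamma_m-\frac{jm\beta}{2\pi}\Big).
\]
\emph{Because the Dopplers are real}, these shifted multisets lie on different horizontal lines.
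Their mutual distances are at least $\beta/(2\pi)$, wherever the targets are.
By (F2) and \eqref{eq:dd},
\begin{equation}\label{eq:layers}
\sum_m\|U_m\|_*\leq C_\beta\|U\|_*,\qquad \|G-U\|_*\leq CC_\beta\,\varepsilon\|U\|_* ,
\end{equation}
where $C$ and $C_\beta$ do not depend on $\varepsilon$.

The union of the shifted multisets tends to $\Lambda$ as $\beta\to0$.
By (F1), for small $\beta$ the distance from $U$ to $\E(\Lambda)$ is at most $\eta\|U\|_*/4$, for every $\varepsilon$.
Fix such a $\beta$, and take $\varepsilon$ so small that $\|G-U\|_*\leq\eta\|U\|_*/4$.
Then $\|U\|_*\leq2\|G\|_*$, and the first inequality of the lemma follows.

Finally, $\|H_m\|_*\leq C\varepsilon^{-m}\|U_m\|_*$.
The system \eqref{eq:tri} that expresses the $H_m$ through the $G_{q_i}$ is triangular, with bounded entries and nonzero integer diagonal entries $\pi_m(q_m)$.
Inverting it and using \eqref{eq:layers} proves the second inequality.
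\end{proof}

\subsection{Completion of the proof}

If $g>0$, put $\bar r=2$ and $\gamma=g/(4k)$.
If $g=0$, put $\bar r=Q$ and $\gamma=1/(4k)$.
By assumption, $D=(\bar r+1)k/M<1$.
Fix a closed interval $I\subset(0,1)$ with $|I|>D$, and let $B=(\bar r+1)k(1+2/M)$.
Let $c_0$ be given by Lemma~\ref{lem:beurling} and $C_\gamma$ by \eqref{eq:upper}.
Choose $\eta$ with $(c_0+C_\gamma)\eta\leq c_0/2$, and then choose $\beta$ and $\varepsilon$ by Lemma~\ref{lem:cluster}.
This order is legitimate because $c_0$ and $C_\gamma$ do not depend on the code.

Take the targets of $X$ and $X'$ together, and link two of them if their Dopplers are at distance less than $\gamma$.
Call the connected components clusters.
Any $2k+1$ consecutively linked targets would lie in an arc of length less than $2k\gamma\leq1/2<M$, which is impossible.
Hence each cluster has at most $2k$ targets and diameter less than $2k\gamma$.
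If $g>0$, it contains at most one target from each scene.
In either case, it involves at most $\bar r$ ambiguity orders.

Let $\xi_i$ be the left endpoint of cluster $i$.
We can write
\[
f_q^X-f_q^{X'}=\sum_i\ee(\xi_it)G_{i,q},\qquad
F_X-F_{X'}=\sum_i\ee(\xi_it)G_i,\qquad G_i=\sum_qR^qG_{i,q},
\]
where the frequencies of $G_{i,q}$ are the offsets from $\xi_i$ of the targets of order $q$ in the cluster.
Lemma~\ref{lem:cluster} gives multisets $\Lambda_i\ni0$ and functions $\tilde G_i\in\E(\Lambda_i)$ with $\|G_i-\tilde G_i\|_*\leq\eta\|G_i\|_*$.

The clusters that meet an arc of length $\ell$ lie in an arc of length $\ell+2$.
They contain at most $2k((\ell+2)/M+1)$ targets.
Multiplying by $(\bar r+1)/2$, we see that $\bigcup_i(\xi_i+\Lambda_i)$ has at most $D\ell+B$ points in the original arc.
Let $S^2=\sum_i\|G_i\|_*^2$.
Applying Lemma~\ref{lem:beurling} to the $\tilde G_i$ and \eqref{eq:upper} to the errors gives
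\[
\|F_X-F_{X'}\|_I\geq c_0(1-\eta)S-C_\gamma\eta S\geq c_0S/2 .
\]
By \eqref{eq:upper} and the second inequality of Lemma~\ref{lem:cluster},
\begin{equation}\label{eq:key}
d(X,X')\leq C\Big(\sum_{i,q}\|G_{i,q}\|_*^2\Big)^{1/2}\leq CS\leq C\|F_X-F_{X'}\|_I .
\end{equation}
For large $P$, all samples in $I$ have $b\geq Q$.
Thus \eqref{eq:ratio} gives
\begin{equation}\label{eq:absorb}
\|F_X-F_{X'}\|_I\leq\|y_X-y_{X'}\|+\frac CP\,d(X,X').
\end{equation}
For large $P$, the last term is absorbed into the left side of \eqref{eq:key}.
This proves Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:par}]
Take $X'=\hat X$, so that $\|y_X-y_{\hat X}\|\leq2\|u\|$.
Then \eqref{eq:key} and \eqref{eq:absorb} give $\sum_{i,q}\|G_{i,q}\|_*^2\leq C\|u\|^2$.
Match two targets when they have the same cluster and the same order.
For a matched pair, $G_{i,q}=\alpha\ee(\lambda t)-\hat\alpha\ee(\hat\lambda t)$ with $\lambda,\hat\lambda\in[0,1]$.
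Hence
\[
G_{i,q}(0)=\alpha-\hat\alpha,\qquad
\frac{G_{i,q}'(0)}{j2\pi}-\hat\lambda\,G_{i,q}(0)=\alpha(\lambda-\hat\lambda).
\]
Both quantities have modulus at most $C\|G_{i,q}\|_*$.
For an unmatched target, $|\alpha|=|G_{i,q}(0)|\leq\|G_{i,q}\|_*$.
Summing the squares completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:B}

Use the interval $I$ of Appendix~\ref{app:A} for the class $\S(M',k,g/2)$.
Round the Dopplers of $X$ down to $\frac1n\mathbb{Z}$, and round the real and imaginary parts of its amplitudes toward zero.
For large $n$, the result $X^\circ$ is a candidate.
Group the targets by the integer parts of their Dopplers.
Each group has at most $k$ targets, so \eqref{eq:upper} with $\gamma=1$ gives
\[
\|f_q^X\|\leq C\sqrt P,\qquad d(X,X^\circ)\leq C\sqrt P/n .
\]
For large $P$, the taper vanishes at the samples $b<Q$.
By \eqref{eq:ratio},
\[
\Phi(X)^{1/2}\leq\|u\|+C/\sqrt P,\qquad
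\Phi(X^\circ)^{1/2}\leq\Phi(X)^{1/2}+C\sqrt P/n .
\]

The function $\chi^2R^q$ is smooth and compactly supported in $(0,1)$.
Summation by parts twice gives $|K_q(\omega)|\leq C/(1+|\omega|_P^2)$.
A candidate has at most $k$ targets per bin, each with amplitude of modulus at most one.
Step 2 therefore changes its cost by at most $CP/W$, and the output satisfies $\Phi(\hat X)\leq\Phi(X^\circ)+CP/W$.

Both $X$ and $\hat X$ belong to $\S(M',k,g/2)$.
Since $\chi=1$ on $I$, \eqref{eq:key} yields
\[
d(\hat X,X)\leq C\big(\Phi(\hat X)^{1/2}+\Phi(X)^{1/2}\big)
\leq C\|u\|+C\sqrt P\Big(\frac1P+\frac1n+\frac1{\sqrt W}\Big).
\]
The constants do not depend on $n$ or $W$.
Taking $n$, $W$ and $P$ large proves the theorem.

\section{Proof of Theorem~\ref{thm:cube}}\label{app:C}

We find a Hilbert cube of pulses on which $\rho[b]=z[b-1]/z[b]$ is nearly constant.
On these pulses, the code hardly distinguishes order $0$ from order $1$.
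We then show that the indicator of the cube is close to a sparse sum of lines, because its power spectrum is a Riesz product.

The cube is found by the standard argument of Szemer\'edi's cube lemma \cite{Szem}.
Related obstructions use subgroups inside dense sets of Walsh characters, an idea of Bourgain (see \cite{GMPT}), and arithmetic progressions in the theory of universal sampling \cite{OU}.
The constant $\kappa$ also occurs in the entropic uncertainty principle on binary cubes \cite{CKS}.

\emph{Step 1: choice of constants.}
We have
\[
\int_0^1(1+\cos2\pi x)\ln(1+\cos2\pi x)\,dx=1-\ln2=\kappa\ln2 .
\]
Therefore $\log_2\int_0^1(1+\cos2\pi x)^{1-\theta}dx=-\kappa\theta+o(\theta)$ as $\theta\downarrow0$.
Since $a<\kappa$, we can fix $\theta\in(0,1)$ for which this logarithm is less than $-a\theta$.
By uniform approximation, there is a real trigonometric polynomial $V$, of degree at most some $K_0\geq1$, with
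\begin{equation}\label{eq:major}
V(x)\geq(1+\cos2\pi x)^{1-\theta},\qquad \int_0^1V(x)\,dx=2^{-c_1},\qquad c_1>a\theta .
\end{equation}
These choices depend only on $a$.
Below, $M$ is sufficiently large, and all $o(1)$ terms are uniform in $P\geq M$ and in the code.

\emph{Step 2: construction of the cube.}
Put $s=\lceil P/M\rceil$ and $m=\lfloor(P-1)/s\rfloor$, so that $M/3\leq m\leq M$.
Divide the unit circle into $N_c=\lceil\ln M\rceil$ equal arcs.
There is a set $B_0\subset\{1,\ldots,m\}$ with $|B_0|\geq m/N_c$ such that all $\rho[si]$, $i\in B_0$, lie in one arc.
Let $\rho_0$ be a point of this arc.
Let $n$ be the largest integer with $(4N_c)^{2^n}\leq\sqrt m$.
Then
\begin{equation}\label{eq:dim}
2^n=(\ln M)^{1-o(1)} .
\end{equation}

We choose positive integers $a_1,\ldots,a_n<m$ successively, and put $B_l=B_{l-1}\cap(B_{l-1}-a_l)$.
We require that $|B_l|\geq4m(4N_c)^{-2^l}$, and that
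\begin{equation}\label{eq:diss}
s\sum_lk_la_l\not\equiv0\pmod P\qquad\text{for all nonzero integer vectors with }|k_l|\leq K_0 .
\end{equation}
A congruence $k'x\equiv x_0\pmod P$ with $1\leq k'\leq K_0$ has at most $K_0$ solutions.
At step $l$, condition \eqref{eq:diss} therefore excludes at most $Z=K_0^2(2K_0+1)^n$ values of $a_l$.
By \eqref{eq:dim}, $Z$ is bounded by a power of $\ln M$.
Hence, by induction, $|B_{l-1}|\geq4\sqrt m\geq4Z+2$.

The number of pairs in $B_{l-1}$ whose positive difference is not excluded is at least
\[
\binom{|B_{l-1}|}{2}-Z|B_{l-1}|\geq\frac{|B_{l-1}|^2}{4}.
\]
Some permitted difference $a_l$ thus gives $|B_l|\geq|B_{l-1}|^2/(4m)\geq4m(4N_c)^{-2^l}$, as required.

Pick $i_0\in B_n$, and define
\[
\mathcal{C}=\Big\{s\Big(i_0+\sum_{l\in J}a_l\Big):\ J\subset\{1,\ldots,n\}\Big\}\subset sB_0 .
\]
By \eqref{eq:diss}, this set has $2^n$ elements.
On it, $|\rho[b]-\rho_0|\leq2\pi/N_c$.

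\emph{Step 3: sparse approximation.}
Let $h=1_{\mathcal{C}}$ and $\hat h(p)=\sum_{b\in\mathcal{C}}\ee(-pb/P)$ for $p\in\mathbb{Z}/P\mathbb{Z}$.
The normalized power spectrum is
\[
w(p)=2^{-n}|\hat h(p)|^2=\prod_{l=1}^n\big(1+\cos(2\pi psa_l/P)\big),\qquad \frac1P\sum_pw(p)=1 .
\]
Put $\lambda=3(\ln M)^a$, $E=\{p:\ w(p)>\lambda\}$, and
\[
h_E[b]=\frac1P\sum_{p\in E}\hat h(p)\,\ee(pb/P).
\]
The points $b/P$, $b\in\mathcal{C}$, are $(1/M)$-separated modulo one.
By \eqref{eq:sieve}, the sum of $w$ over the integers in a half-open arc of length $M$ is at most $2M+1\leq3M$.
Every such arc therefore contains at most $3M/\lambda\leq k$ points of $E$.

By Parseval's identity and \eqref{eq:major},
\[
\frac{\|h-h_E\|^2}{\|h\|^2}=\frac1P\sum_{p\notin E}w(p)
\leq\frac{\lambda^\theta}{P}\sum_pw(p)^{1-\theta}
\leq\frac{\lambda^\theta}{P}\sum_p\prod_{l=1}^nV(psa_l/P)=\lambda^\theta2^{-c_1n}.
\]
In the last step, \eqref{eq:diss} removes every term except the product of the constant coefficients.
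By \eqref{eq:dim}, the right side is $(\ln M)^{a\theta-c_1+o(1)}$.
Hence $\|h-h_E\|\leq(\ln M)^{-c_2}\|h\|$ for some $c_2=c_2(a)>0$.

\emph{Step 4: two scenes with nearly equal echoes.}
Let $X$ have only targets of order $0$, with $f_0^X=\rho_0h_E$.
Let $X'$ have only targets of order $1$, with $f_1^{X'}=h_E$.
Both have integer Dopplers and lie in $\S(M,k,1)\subset\S(M,k,g)$.
For large $M$, we have $d(X,X')=\sqrt2\|h_E\|\geq\|h\|$.
Moreover,
\[
y_X[b]-y_{X'}[b]=\big(\rho_0z[b]-z[b-1]\big)h_E[b].
\]
The factor in parentheses has modulus at most $2$ everywhere, and at most $2\pi/N_c$ on $\mathcal{C}$.
Writing $h_E=h-(h-h_E)$ gives
\[
\|y_X-y_{X'}\|\leq\Big(\frac{2\pi}{\ln M}+\frac{2}{(\ln M)^{c_2}}\Big)\|h\| .
\]
The theorem follows with any $0<c<\min\{1,c_2\}$.

\end{document}
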